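# A Best Possible Additive Guarantee for the Fixed-Dimensional Minimum Knapsack Problem with Tree-Structured Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the binary minimum knapsack problem with a fixed number $m$ of knapsack constraints and with additional covering constraints given by a dynamic program on a tree. Multiple choice and laminar cardinality constraints are of this type. Let $f_g$ be the largest cost of an item in an optimal solution. We give polynomial time algorithms with additive error at most $(m/2)f_g$ for even $m$, and at most $(\lfloor m/2\rfloor+\varepsilon)f_g$ for odd $m$ and any $\varepsilon>0$. If $\lfloor m/2\rfloor$ items may be selected fractionally, we obtain a fully polynomial approximation scheme. These bounds are best possible unless $\mathcal P=\mathcal{NP}$.

The results follow from a general theorem. Suppose that a fixed number of linear inequalities, with coefficients of any sign and size, can be satisfied simultaneously by a solution of such a dynamic program. Then one can find in polynomial time two solutions such that each inequality is satisfied by at least one of them.

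*Key words:* Multi-dimensional Knapsack, Additive approximation, Laminar constraints, Dynamic programming

## 1. Introduction

We consider the multi-dimensional minimum knapsack problem with side constraints. Each item $j$ of a set $N=\{1,\dots,n\}$ has a cost $f_j$ and utilities $u_{1j},\dots,u_{mj}$. These are nonnegative integers written in binary. We are also given integer demands $D_1,\dots,D_m$ and a family $\mathcal E$ of subsets of $N$ that is closed under taking supersets. Problem $IP(\mathcal E)$ is

$$
\begin{aligned}
\min\quad & f(X)\\
\text{s.t.}\quad & u_i(X)\ge D_i \qquad i=1,\dots,m,\\
& X\in\mathcal E,
\end{aligned}
$$

where $f(X)=\sum_{j\in X}f_j$ and $u_i(X)=\sum_{j\in X}u_{ij}$. Copies of an item are listed as separate items. We assume that the problem is feasible and that the empty set is not a solution. We write OPT for the optimal value and $g$ for a most expensive item of a fixed optimal solution. Throughout, $m$ is a constant.

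The family $\mathcal E$ describes the easy constraints. The main example is a laminar family $\mathcal L$ with requirements $|X\cap L|\ge r_L$ for $L\in\mathcal L$. Rapine and Yaman [15] give a greedy algorithm with guarantee $m+1$ and show that such requirements do not change this guarantee. Without side constraints, they also use filtering and LP rounding to obtain a solution of cost at most $\mathrm{OPT}+mf_g$. In both results, each knapsack constraint adds one unit to the error.

Our aim is to determine how much a knapsack constraint must add. For fixed $m$, the ratio can be brought arbitrarily close to 1 by enumerating expensive items [7]. We therefore study the additive error in units of $f_g$, which is the loss that this enumeration compensates for. Unlike a ratio, an additive error is also preserved when the variables are complemented.

Most earlier work concerns the maximization version. Rounding a basic LP solution loses $m$ items [7]. Grandoni et al. [9] show that this remains true under a matroid constraint, which includes the laminar case. Bringmann et al. [2] recently reduced the loss to $m-1$ items for the problem without side constraints. For $m=1$ and laminar constraints, Doron-Arad et al. [5] give a fully polynomial approximation scheme (FPTAS). For $m\ge2$ there is no FPTAS unless $\mathcal P=\mathcal{NP}$ [13].

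A second line of work allows small violations. Rounding and dynamic programming satisfy any fixed number of constraints approximately [14]; see also [3] for integer programs. One of the constraints can be kept exact [10, 11]. Bazgan et al. [1] show that there exist approximate Pareto sets of polynomial size in which every solution is matched without loss in half of the objectives. This is the closest result to ours in spirit, but it is an existence theorem. We know of no published polynomial time method that guarantees more than one exact constraint for general dynamic programs.

We show that $\lceil m/2\rceil$ constraints can be kept exact for every dynamic program on a tree, in the sense defined in Section 2. The other constraints are violated by an arbitrarily small amount. The algorithm chooses which constraints are exact, since prescribing two of them is $\mathcal{NP}$-hard. When $\mathcal E$ is given by such a program, this reduces the error for $IP(\mathcal E)$ to $\lfloor m/2\rfloor$ items, plus $\varepsilon f_g$ if $m$ is odd. The matching lower bound holds without side constraints. Thus two knapsack constraints cost one item, and these easy constraints cost nothing.

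Section 2 introduces tree programs. Section 3 proves the general theorem. We apply it to knapsack problems in Section 4, give the lower bounds in Section 5, and conclude in Section 6.

## 2. Dynamic programs on trees

A *tree program* consists of:

- a rooted tree with node set $V$, in which each node has at most two children;
- an explicit list $S_v$ of *states* for each node $v$;
- an explicit list of allowed pairs of states for each edge.

A *solution* $\sigma$ chooses a state $\sigma_v\in S_v$ at every node so that every edge receives an allowed pair. The *size* of the program is $M=|V|+\sum_v|S_v|$, and we may assume $M\ge2$. A pass from the leaves to the root finds a solution, if there is one, in polynomial time. By first deleting states, we can impose conditions on individual nodes.

A *weight* $a$ gives an integer $a(v,s)$ to each node $v$ and state $s\in S_v$. For $W\subseteq V$, let
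$$a(\sigma,W)=\sum_{v\in W}a(v,\sigma_v),\qquad a(\sigma)=a(\sigma,V).$$
Let $V_v$ consist of $v$ and its descendants. The numbers $a(\sigma,V_v)$, $v\in V$, are the *subtree sums* of $\sigma$ for $a$.

The first lemma is the usual enlargement of the state space.

**Lemma 1.** *Let $k$ be fixed. Given a tree program, weights $a_1,\dots,a_k$ and a nonempty finite set $Z$ of integers, we can build in polynomial time a tree program of size at most $M|Z|^{3k}$ on the same tree, with the following properties. Its solutions correspond to the original solutions whose subtree sums for all $k$ weights lie in $Z$. Its state at $v$ records the original state and the $k$ subtree sums at $v$.*

**Proof.** A new state at $v$ consists of a state $s\in S_v$, a vector of $Z^k$ for $v$, and a vector of $Z^k$ for each child. We keep it if the vector of $v$ equals $(a_i(v,s))_{i}$ plus the vectors of the children. A pair is allowed if the original pair is allowed and both states record the same vector for the child. □

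In particular, we can restrict the totals $a_i(\sigma)$ to given intervals by deleting states at the root.

For $B\subseteq V$, delete the edge from each non-root node of $B$ to its parent. The node sets of the resulting components are the *blocks* of $B$. There are at most $|B|+1$ of them.

**Lemma 2.** *Let $\sigma$ and $\tau$ be solutions that agree on $B$, and let $U$ be a union of blocks of $B$. Taking $\tau$ on $U$ and $\sigma$ elsewhere gives a solution.*

**Proof.** An edge inside a block receives its pair from $\sigma$ or from $\tau$. Any other edge joins some $b\in B$ to its parent. Since $\sigma_b=\tau_b$, it receives the pair of the solution used at the parent. □

We also need the Littlewood–Offord inequality of Erdős [6], whose proof we recall.

**Lemma 3.** *Let $d_1,\dots,d_r$ be real numbers, at least $K\ge1$ of which exceed $2M$ in absolute value. The fraction of sets $I\subseteq\{1,\dots,r\}$ with $|\sum_{k\in I}d_k|\le M$ is less than $1/\sqrt K$.*

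**Proof.** Choose $K$ of the large numbers and fix the membership of all other indices. Complementing the membership of the negative ones makes these $K$ numbers positive and translates the interval $[-M,M]$. The subsets whose sum lies in the translated interval form an antichain. By Sperner's theorem, their fraction is at most $2^{-K}\binom{K}{\lfloor K/2\rfloor}<1/\sqrt K$. □

## 3. An algorithm for $m$ constraints on a tree program

Consider weights $a_1,\dots,a_m$, of arbitrary signs, and constraints $a_i(\sigma)\ge T_i$. We call two solutions, possibly equal, a *covering pair* if each constraint is satisfied by at least one of them.

Lemma 1 would give a solution of all the constraints if we knew a small set $Z$ containing the subtree sums of one. We try to construct such a set by reading the weights one bit at a time. The difficulty is that its size may multiply at each bit. The next lemma shows that this growth can be stopped in some dimension, unless we find a covering pair. The essential point is that the bound on $|Z'|$ depends neither on $Z$ nor on the size of the weights.

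**Lemma 4.** *Let a tree program of size $M$, weights $c_1,\dots,c_m$, rational targets $T_1,\dots,T_m$ and a nonempty finite set $Z$ of integers be given. Let $\mathcal S$ be the set of solutions $\sigma$ such that*
$$c_i(\sigma,V_v)\in Z\quad\text{and}\quad |c_i(\sigma)-T_i|\le M\qquad\text{for all } i \text{ and } v.$$
*In polynomial time we can compute one of the following:*

*(a) a covering pair for the constraints $c_i(\sigma)\ge T_i$;*

*(b) a set $Z'$ of at most $M^\gamma$ integers, where $\gamma=O(m^5)$, such that every $\sigma\in\mathcal S$ has an index $i$ for which all its subtree sums for $c_i$ lie in $Z'$.*

**Proof.** Put $K=m^2$ and $\Delta=2M(mK+1)$. By Lemma 1, we can search in $\mathcal S$ under conditions on the states and subtree sums at given nodes.

*Construction of $Z'$.* For each set $B$ of at most $mK$ nodes and each choice of states on $B$, compute a member of $\mathcal S$ with these states, if one exists. Call it the *reference solution* of this choice. There are at most $(M+1)^{mK}$ choices, because the states are those of the original program.

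Let $Q$ consist of $0$ and all numbers $c_i(\tau,W)$, where $1\le i\le m$, $\tau$ is a reference solution on a set $B$, and $W$ is a union of blocks of $B$. Then
$$|Q|\le 1+m\,2^{mK+1}(M+1)^{mK}.$$
Call an integer *familiar* if it is at distance at most $\Delta$ from $Q$. Let $H$ be the set of all sums $x+y+z$, where $x$ and $y$ are familiar and $z$ is $0$ or one of the numbers $c_i(v,s)$. Let $Z'$ be the set of sums of $K$ elements of $H$, with repetition allowed. Since $0\in H$, it also contains all shorter sums. We have
$$|Z'|\le\bigl(|Q|^2(2\Delta+1)^2(mM+1)\bigr)^K=M^{O(m^5)}.$$

For each $(v_1,\dots,v_m)\in V^m$, search for $\sigma\in\mathcal S$ such that
$$c_i(\sigma,V_{v_i})\notin Z'\qquad\text{for all } i. \tag{1}$$
If every search fails, then $Z'$ satisfies (b). Otherwise, fix a solution $\sigma$ satisfying (1). We use it to construct a covering pair.

*Cutting $\sigma$ into unfamiliar parts.* Fix an index $i$. Scan the nodes, children before parents, and mark some of them as follows. On reaching $v$, let $R_v$ be obtained from $V_v$ by removing $V_b$ for every marked proper descendant $b$ of $v$. Mark $v$ if $c_i(\sigma,R_v)$ is not familiar. Stop as soon as $K$ nodes are marked.

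We claim that $K$ nodes do get marked. Suppose that the whole tree is scanned with fewer marks. Each $R_v$ is the disjoint union of $\{v\}$ and the sets $R_w$ of the unmarked children $w$ of $v$. There are at most two such children, and their sets have familiar weights. Hence $c_i(\sigma,R_v)\in H$ for every $v$. Moreover, $V_v$ is the disjoint union of $R_v$ and the sets $R_b$ of its marked proper descendants. This is a union of at most $K$ sets, so $c_i(\sigma,V_v)\in Z'$ for every $v$. This contradicts (1) and proves the claim.

Let $B_i$ be the set of the $K$ marked nodes. The sets $R_b$, $b\in B_i$, are $K$ distinct blocks of $B_i$, and each $c_i(\sigma,R_b)$ is unfamiliar.

*Recombination.* Let $B=B_1\cup\dots\cup B_m$. Let $\tau$ be the reference solution for the states of $\sigma$ on $B$. It exists because $|B|\le mK$ and $\sigma\in\mathcal S$. For $W\subseteq V$, put
$$d_i(W)=c_i(\tau,W)-c_i(\sigma,W).$$

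Let $R$ be one of the $K$ blocks found for index $i$. It is a union of blocks of $B$, so $c_i(\tau,R)\in Q$. Since $c_i(\sigma,R)$ is unfamiliar, $|d_i(R)|>\Delta$. As $B$ has at most $mK+1$ blocks, one of them, $W\subseteq R$, has $|d_i(W)|>2M$. Thus, for each $i$, at least $K$ blocks $W$ of $B$ satisfy $|d_i(W)|>2M$.

By Lemma 3, for each $i$, less than a fraction $1/m$ of the unions $U$ of blocks of $B$ have $|d_i(U)|\le M$. Hence some union $U$ satisfies $|d_i(U)|>M$ for all $i$. We find it by enumeration.

Let $\rho$ be equal to $\tau$ on $U$ and to $\sigma$ elsewhere. Let $\rho'$ be equal to $\sigma$ on $U$ and to $\tau$ elsewhere. Both are solutions by Lemma 2, and
$$c_i(\rho)=c_i(\sigma)+d_i(U),\qquad c_i(\rho')=c_i(\tau)-d_i(U).$$
Both $c_i(\sigma)$ and $c_i(\tau)$ are at least $T_i-M$. Therefore $\rho$ satisfies constraint $i$ if $d_i(U)>M$, and $\rho'$ satisfies it if $d_i(U)<-M$. This gives (a). □

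We can now prove the general theorem.

**Theorem 1.** *Let $m$ be fixed. Given a tree program, weights $a_1,\dots,a_m$ and integer targets $T_1,\dots,T_m$ written in binary, we can in polynomial time either find a covering pair for the constraints $a_i(\sigma)\ge T_i$, or conclude that no solution satisfies all of them. In the first case, one of the two solutions satisfies at least $\lceil m/2\rceil$ constraints.*

**Proof.** We give a polynomial time algorithm that finds a covering pair whenever the constraints are feasible. If it finds none, we conclude that they are infeasible. We use induction on $m$. For $m=0$, any solution will do.

*Removing the slack.* Let $\ell\ge1$ be the smallest integer with $2^\ell>|T_i|+|V|\max_{v,s}|a_i(v,s)|$ for all $i$. Above the root, attach a path with one node for each $i\le m$ and each $k\in\{0,\dots,\ell-1\}$. This node has two states. One has weight $-2^k$ in dimension $i$, and all its other weights are zero. All pairs on the new edges are allowed.

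A solution of all the constraints has slack less than $2^\ell$ in each of them. It therefore extends to a solution $\sigma^*$ with $a_i(\sigma^*)=T_i$ for all $i$. Since the new weights are nonpositive, a covering pair of the extended program restricts to a covering pair of the original one. From now on, $V$ and $M$ refer to the extended program.

*Reading the bits.* For $0\le t\le\ell$, define $a_i^{t}(v,s)=\lfloor a_i(v,s)/2^t\rfloor$. Start with $Z=\{-M,\dots,0\}$. Process the vectors $\mathbf t\in\{1,\dots,\ell\}^m$ in nonincreasing order of $t_1+\dots+t_m$. For each of them, apply Lemma 4 to the weights $a_i^{t_i}$, the targets $T_i/2^{t_i}$ and the current set $Z$.

- In case (a), return the pair. It covers the unrounded constraints because $a_i\ge 2^{t_i}a_i^{t_i}$.
- In case (b), add to $Z$ all integers $2z+r$ with $z\in Z'$ and $0\le r\le M$.

At all times $|Z|\le(M+1)(1+\ell^mM^\gamma)$, and the elements of $Z$ have polynomial length. So this phase takes polynomial time.

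Suppose that it ends without a pair. Say that $Z$ *tracks* $\mathbf t$ if $a_i^{t_i}(\sigma^*,V_v)\in Z$ for all $i$ and $v$. This property is preserved when $Z$ grows. Initially $Z$ tracks $(\ell,\dots,\ell)$, because every $a_i^\ell(v,s)$ is $0$ or $-1$.

Assume that $Z$ tracks $\mathbf t$ when $\mathbf t$ is processed. Rounding changes the weight of each node by less than 1, so
$$|a_i^{t_i}(\sigma^*)-T_i/2^{t_i}|\le M\qquad\text{for all } i.$$
Hence $\sigma^*\in\mathcal S$. By (b), there is an index $i$ such that all subtree sums of $\sigma^*$ for $a_i^{t_i}$ lie in $Z'$. At every node, $a_i^{t_i-1}-2a_i^{t_i}$ is $0$ or $1$. The updated set $Z$ therefore tracks $\mathbf t-e_i$, where $e_i$ is the $i$th unit vector. This vector either has a zero entry or is processed later.

It follows that the final set $Z$ tracks a vector with a zero entry. That is, for some index $i$, all subtree sums of $\sigma^*$ for the unrounded weight $a_i$ lie in $Z$.

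*Removing a constraint.* For each $i$, use Lemma 1 to build the program of all solutions whose subtree sums for $a_i$ lie in $Z$ and whose total for $a_i$ is $T_i$. Apply the induction hypothesis to this program and the other $m-1$ constraints. For at least one $i$, the program contains $\sigma^*$, so a pair is found. Both of its members satisfy constraint $i$, and hence it covers all $m$ constraints.

The recursion has depth $m$, makes at most $m$ calls at each step, and increases the size polynomially at each level. The total time is polynomial, with an exponent $m^{O(m)}$. □

By applying the theorem to a larger program, we can make both solutions nearly feasible and also control an objective $a_0$. Let $A_i=\max_{v,s}|a_i(v,s)|$.

**Corollary 1.** *Let $m$ be fixed and $0<\varepsilon\le1$. Suppose that some solution of a tree program satisfies $a_i(\sigma)\ge T_i$ for $i=0,\dots,m$. In time polynomial in the input size and $1/\varepsilon$, we can find a covering pair for constraints $1,\dots,m$ whose two members both satisfy*
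$$a_i(\sigma)\ge T_i-\varepsilon A_i\qquad i=0,\dots,m.$$

**Proof.** A constraint with $A_i=0$ holds for all solutions. For the others, put $\lambda_i=\varepsilon A_i/|V|$ and $\tilde a_i(v,s)=\lfloor a_i(v,s)/\lambda_i\rfloor$. The subtree sums for $\tilde a_i$ have absolute value at most $|V|(|V|/\varepsilon+1)$. By Lemma 1, we can build a program of polynomial size for the solutions with
$$\tilde a_i(\sigma)\ge T_i/\lambda_i-|V|\qquad\text{for all these } i.$$
It contains every solution of the $m+1$ constraints. Each of its solutions satisfies $a_i(\sigma)\ge\lambda_i\tilde a_i(\sigma)\ge T_i-\varepsilon A_i$. Apply Theorem 1 to this program. □

For budgets on nonnegative weights, we delete the states that exceed a budget on their own and change signs. If the $m$ budgets are feasible, we then find a solution that respects $\lceil m/2\rceil$ of them and exceeds the others by a factor of at most $1+\varepsilon$. This applies to paths with $m$ length bounds, where the states are the successive arcs of a walk and cycles are removed at the end. It also applies to scheduling on $m$ unrelated machines with load bounds, where the state of a job is its machine.

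## 4. Knapsack problems with tree-structured constraints

We say that a tree program *represents* $\mathcal E$ if each item $j$ has its own node $v_j$, some states of $v_j$ are designated as *selecting* $j$, and $\mathcal E$ is the family of sets selected by the solutions. A linear function of the selected set is then a weight. An item can be imposed or forbidden by deleting states. The following families have representations of polynomial size.

- **Laminar cardinality constraints.** Take a binary tree whose leaves are the items and in which each $L\in\mathcal L$ is the set of leaves below some node. Give two states to each leaf, one state to every other node, and allow all pairs. Use Lemma 1 to record the number of selected items below each node. At the node of $L$, delete the states in which this number is less than $r_L$.
- **Multiple choice constraints.** This is the case in which $\mathcal L$ is a partition and every $r_L$ equals 1.
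- **Constraints with small coefficients.** By Lemma 1, we may add to any represented family a fixed number of covering constraints with polynomially bounded nonnegative integer coefficients. These do not count towards $m$.

Our algorithm sets aside one item for each knapsack constraint, to repair the rounding error in that constraint. Spending one item per rounded constraint is a known device; see [2]. The saving comes from Corollary 1, which leaves at most half of the constraints to be repaired. Put $h=\lfloor m/2\rfloor$.

**Theorem 2.** *Let $m$ be fixed, let $\mathcal E$ be closed under taking supersets and given by a tree program, and let $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, we can compute:*

*(i) a feasible solution of $IP(\mathcal E)$ of cost at most $\mathrm{OPT}+(h+\varepsilon)f_g$;*

*(ii) if $m$ is even, a feasible solution of cost at most $\mathrm{OPT}+hf_g$;*

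*(iii) a vector $x\in[0,1]^n$ with at most $h$ fractional entries that satisfies the knapsack constraints, has $\{j:x_j=1\}\in\mathcal E$, and costs at most $\mathrm{OPT}+\varepsilon f_g\le(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** Let $X^*$ be the optimal solution that defines $g$. We guess $m+1$ items by enumeration and return the cheapest valid output. It suffices to analyze the correct guess.

As in the filtering of [15], guess $g$ and forbid all items outside $N_g=\{j:f_j\le f_g\}$. The set $N_g$ is tried as a solution, so assume $X^*\ne N_g$. For each $i$, guess an item $w_i\in N_g\setminus X^*$ of largest utility in dimension $i$. These items need not be distinct. The set
$$G=\{j\in N_g: u_{ij}>u_{iw_i}\text{ for some } i\}$$
is contained in $X^*$. Impose the items of $G$ and forbid $w_1,\dots,w_m$. The restricted program still represents $X^*$.

For a selected set $X$, define
$$a_i=u_i(X\setminus G),\quad T_i=D_i-u_i(G)\qquad i=1,\dots,m.$$
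For an integer $\beta$, define also $a_0=-f(X)$ and $T_0=-\beta$. In the restricted program we have $A_i\le u_{iw_i}$ and $A_0\le f_g$.

The algorithm of Corollary 1 succeeds whenever $\beta\ge\mathrm{OPT}$. For other values, we run it within the same time bound and check its output. Perform a binary search between $-1$ and $f(N)$, lowering the upper end after a success and raising the lower end after a failure. The lower end always stays below OPT, so the search ends with a success at some $\beta\le\mathrm{OPT}$.

One member $X\in\mathcal E$ of the resulting pair violates at most $h$ knapsack constraints. It contains no $w_i$ and satisfies
$$f(X)\le\mathrm{OPT}+\varepsilon f_g,\qquad u_i(X)\ge D_i-\varepsilon u_{iw_i}\quad\text{for all } i. \tag{2}$$
Let $P$ be the set of the items $w_i$ for which $X$ violates constraint $i$. By (2), $X\cup P$ satisfies all the knapsack constraints. It belongs to $\mathcal E$, and $f(P)\le hf_g$. This proves (i).

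For (iii), set $x_j=1$ on $X$, $x_j=\varepsilon$ on $P$, and $x_j=0$ elsewhere. By (2), this vector satisfies the knapsack constraints and costs at most $\mathrm{OPT}+(h+1)\varepsilon f_g$. It remains to replace $\varepsilon$ by $\varepsilon/(h+1)$.

For (ii), take $\varepsilon=1$ and include the cost constraint among those to be covered by the pair. There are now $2h+1$ such constraints. One member $X$ violates at most $h$ of them, and it still satisfies (2). If $X$ satisfies the cost constraint, then $f(X)\le\mathrm{OPT}$ and $|P|\le h$. Otherwise, $f(X)\le\mathrm{OPT}+f_g$ and $|P|\le h-1$. In both cases $f(X\cup P)\le\mathrm{OPT}+hf_g$. □

With unit costs, taking $\varepsilon=1/2$ gives a solution with at most $\mathrm{OPT}+\lfloor m/2\rfloor$ items.

Now consider the maximization version. Here $f_j$ is a profit, the knapsack constraints are upper bounds, and $\mathcal E$ is closed under taking subsets. After removing the items that are infeasible on their own, the largest profit $f_{\max}$ is at most the optimal value.

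**Corollary 2.** *Let $m$ be fixed, and let $\mathcal E$ be closed under taking subsets and given by a tree program. In time polynomial in the input size and $1/\varepsilon$, the maximization version can be solved with additive error $(h+\varepsilon)f_{\max}$, and with additive error $hf_{\max}$ if $m$ is even. If $h$ items of the chosen set may be packed fractionally, a fraction $1-\varepsilon$ of the optimal profit can be reached in the same time.*

**Proof.** The sets of unpacked items form a family closed under taking supersets. It is represented by exchanging selecting and non-selecting states. Minimizing the unpacked profit is an instance of the problem of Theorem 2, unless all items can be packed, which we test first. Complementing preserves the additive error and the number of fractional entries. □

## 5. Lower bounds

The bounds above cannot be improved, even without side constraints. We use disjoint copies of the standard encoding of an equation by two knapsack constraints; see [12, 13].

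**Theorem 3.** *Unless $\mathcal P=\mathcal{NP}$, none of the following is possible in polynomial time. In (i)–(iii), this holds already for $\mathcal E=2^N$.*

*(i) For a fixed $m\ge2$, always finding a solution of cost less than $\mathrm{OPT}+hf_g$, even with unit costs.*

*(ii) For a fixed odd $m$, always finding a solution of cost at most $\mathrm{OPT}+hf_g$.*

*(iii) For a fixed $m\ge2$ and $1/\varepsilon$ given in unary, always finding a feasible vector in $[0,1]^n$ with fewer than $h$ fractional entries and cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*(iv) For a fixed $m\ge2$, always satisfying more than $\lceil m/2\rceil$ constraints of a feasible instance of Theorem 1.*

**Proof.** Given positive integers $p_1,\dots,p_{2k}$ of total $2A$, it is $\mathcal{NP}$-complete to decide whether $k$ of them have sum $A$ [8]. By adding the total to each number and updating $A$, we may assume that every subset of sum $A$ has $k$ elements. Let $C=1+\max_jp_j$.

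A *gadget* has $2k$ items of unit cost and the constraints
$$\sum_jp_jx_j\ge A,\qquad \sum_j(C-p_j)x_j\ge kC-A.$$
Their sum gives $\sum_jx_j\ge k$, also for fractional $x$. An integral solution of cost $k$ exists exactly when the answer is yes. Take $h$ gadgets on disjoint sets of items. For (i) and (iii), repeat one constraint if $m$ is odd.

The optimum is $hk$ if the answer is yes, and at least $hk+h$ otherwise. This proves (i).

A vector with fewer than $h$ fractional entries is integral on some gadget. If the answer is no, it costs at least $hk+1$. Taking $\varepsilon=1/(2hk)$ proves (iii).

For (ii), give cost $C$ to the gadget items. Add $2k$ items of costs $p_j$, together with the last constraint $\sum_jp_jx_j\ge A$ on these items. The optimum is $hkC+A$ if the answer is yes, and at least $h(k+1)C+A+1$ otherwise. The difference exceeds $hC\ge hf_g$.

For (iv), take $\lceil m/2\rceil$ copies of $\sum_jp_jx_j\ge A$ and $h$ copies of $-\sum_jp_jx_j\ge-A$, over $x\in\{0,1\}^{2k}$. A vector satisfying more than $\lceil m/2\rceil$ of them has sum exactly $A$. □

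Some assumption on $\mathcal E$ beyond polynomial time optimization is also needed. Chen and Kanj [4] show that the following problem is $\mathcal{NP}$-complete: does a given bipartite graph have a minimum vertex cover with at most $k_1$ vertices on the first side and at most $k_2$ on the second? Let $\nu$ be the size of a minimum cover. Replace each vertex by $s$ twins of unit cost, and let $\mathcal E$ be the family of vertex covers of the new graph. Require at least $s(\nu-k_2)$ items on the first side and at least $s(\nu-k_1)$ on the second.

If the answer is yes, then $\mathrm{OPT}=s\nu$. Conversely, a feasible set of fewer than $s(\nu+1)$ items consists of all twins of a minimum cover and fewer than $s$ other items. This cover must then respect both bounds. Since $s$ is arbitrary, no constant additive error is possible for bipartite vertex cover constraints and $m=2$, unless $\mathcal P=\mathcal{NP}$.

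## 6. Conclusion

We determined the best additive error attainable in polynomial time for the binary knapsack problem in fixed dimension with tree-structured side constraints, assuming $\mathcal P\ne\mathcal{NP}$. The algorithm rests on one alternative. Either the subtree sums of each nearly feasible solution lie in a short list in some dimension, or two such solutions can be recombined into a pair that covers every constraint.

The exponent of the running time is $m^{O(m)}$, so the result is a classification and not a practical method. It would be useful to reduce this exponent, and to handle numbers of copies written in binary. Another question is whether the error $(\lfloor m/2\rfloor+\varepsilon)f_g$ can be reached for fixed $\varepsilon$ when $\mathcal E$ is the family of spanning sets of an arbitrary matroid, where Lemma 2 has no direct counterpart.

## References

[1] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten, Approximating multiobjective optimization problems: How exact can you be?, *Mathematical Methods of Operations Research* 100 (2024).

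[2] K. Bringmann, A. Kulik, K. Węgrzycki, Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D, arXiv:2608.27600.

[3] H. Brinkop, H. Chen, L. Chen, K. Jansen, G. Zhang, Approximation algorithms for integer programming with resource augmentation, arXiv:2512.24302.

[4] J. Chen, I. A. Kanj, Constrained minimum vertex cover in bipartite graphs: Complexity and parameterized algorithms, *Journal of Computer and System Sciences* 67 (2003).

[5] I. Doron-Arad, A. Kulik, H. Shachnai, An FPTAS for budgeted laminar matroid independent set, arXiv:2304.13984.

[6] P. Erdős, On a lemma of Littlewood and Offord, *Bulletin of the American Mathematical Society* 51 (1945).

[7] A. M. Frieze, M. R. B. Clarke, Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses, *European Journal of Operational Research* 15 (1984).

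[8] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[9] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen, New approaches to multi-objective optimization, *Mathematical Programming* 146 (2014).

[10] R. Hassin, Approximation schemes for the restricted shortest path problem, *Mathematics of Operations Research* 17 (1992).

[11] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, One-exact approximate Pareto sets, *Journal of Global Optimization* 80 (2021).

[12] A. Kulik, H. Shachnai, There is no EPTAS for two-dimensional knapsack, *Information Processing Letters* 110 (2010).

[13] M. J. Magazine, M.-S. Chern, A note on approximation schemes for multidimensional knapsack problems, *Mathematics of Operations Research* 9 (1984).

[14] C. H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, *Proceedings of FOCS*, 2000.

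[15] C. Rapine, H. Yaman, A greedy approximation algorithm for the multi-dimensional minimum knapsack problem, manuscript.
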